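# How far the metric qualification condition goes beyond Lipschitz continuity in parametric minimax programming

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Hung, Ngoan and Tuyen derive optimality conditions and sensitivity estimates for parametric minimax programs under either Lipschitz continuity or a metric qualification condition (MQC). They leave open how the two hypotheses are related. We measure how far a lower semicontinuous objective on $\mathbb R^n$, $n\ge2$, can depart from Lipschitz continuity if the MQC is to hold with every Mangasarian–Fromovitz regular constraint system of a given smoothness.

For $C^1$ systems we characterize these objectives pointwise. Their non-Lipschitz points lie on countably many Lipschitz curves and can form a set of positive length. For $C^{1,\alpha}$ systems, $0\le\alpha\le1$, and objectives that are uniformly Lipschitz in all but $p$ variables, the non-Lipschitz set has Hausdorff dimension at most
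$$\min\Big\{1+p\alpha,\ \frac{1+(n+p-1)\alpha}{1+\alpha}\Big\}.$$
This bound is attained when $p=1$ or $\alpha=0$, and it is always within $2\alpha$ of the optimum. Moreover, for any lower semicontinuous objective with this partial Lipschitz property, at every non-Lipschitz point outside a set of the stated size, one regular $C^{1,\alpha}$ inequality makes the Mordukhovich subdifferential of the constrained objective the whole space.

**Keywords** Parametric minimax programming · Metric qualification condition · Lipschitz continuity · Mordukhovich subdifferential · Hausdorff dimension

**Mathematics Subject Classification** 49J52 · 49K35 · 90C31 · 28A78

## 1 Introduction

A *discrete minimax problem* asks for the least value, over a feasible set, of the largest of finitely many functions. When the data depend on a parameter, one wants necessary optimality conditions and estimates for the subdifferential of the *optimal value function*. Both rest on a sum rule that separates the objective from the constraint, and this rule needs a hypothesis.

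An, Hung, Ngoan and Tuyen [1] work with two such hypotheses. Their Theorems 3.2 and 4.2 assume *Lipschitz continuity*, while their Theorems 3.1 and 4.1 assume the *metric qualification condition* (MQC). In [1, Remark 3.1] they leave the relation between the two open. They also give an example, made of indicator functions, to which only the MQC applies.

The MQC goes back to Ioffe [10], and its role in subdifferential calculus is developed in [3, 15]. Gfrerer [7] and Benko, Gfrerer and Outrata [2] give directional tests for it. Other qualification conditions for non-Lipschitz problems appear in [9, 14], and nearly convex minimax programs are treated in [17]. All these conditions concern a given objective together with a given constraint.

Lipschitz continuity, in contrast, is a property of the objective alone. To compare the two hypotheses, we therefore fix the objective and let the constraint vary over a class. This reverses the viewpoint of Gould and Tolle [8], who fix the constraint and vary the objective. If all closed sets are allowed, a continuous objective satisfies the MQC exactly when it is locally Lipschitz (Proposition 3.1). This is elementary. Our main results concern smooth constraint systems satisfying the Mangasarian–Fromovitz condition.

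- An objective satisfies the MQC at a point with every regular $C^1$ system if and only if it is calm from below there and its nearby subgradients are controlled by their radial components (Theorem 3.1).
- The non-Lipschitz points at which this happens lie on countably many Lipschitz curves, in every dimension. For $C^{1,\alpha}$ systems they obey the dimension bound in the abstract. Outside a set of this size, each non-Lipschitz point admits a constraint for which *every* upper estimate of the constrained subdifferential is false or vacuous (Theorem 4.1). So no other qualification condition can do better in this respect.
- The bounds are attained for $C^1$ systems, and for every $\alpha$ when the parameter is scalar and the objective is Lipschitz in the decision variables (Theorem 4.2). In the latter case, with $C^{1,1}$ constraints, the exact dimension is $3/2$ for one decision variable and $2$ for any larger number.

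We know of no earlier bounds of this kind, but several tools are borrowed. Proposition 3.3 uses the Ekeland argument behind the directional tests of [2, 7]. The case $\alpha=0$ of Theorem 4.1 uses the classical cone criterion for rectifiability [12, Chapter 15]. The sets in Sect. 4.2 are built by an anisotropic rescaling of point–hyperplane pairs that is used for incidence problems in [5, 11]. Their dimension is computed as for self-affine carpets [13].

Section 2 formulates the problem and recalls known facts. Section 3 gives the pointwise results. Section 4 proves the dimension bounds and applies them to minimax programs, and Sect. 5 concludes.

## 2 Preliminaries

The problem studied in [1] is
$$\min_{y\in G(x)}\varphi(x,y),\qquad \varphi:=\max_{1\le k\le m}\varphi_k, \tag{$P_x$}$$
with optimal value function $\mu$.

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $\mathbb R^n\times\mathbb R$ carries the sum norm. The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (l.s.c.) and finite at the reference point $\bar z$. Its Fréchet, Mordukhovich and singular subdifferentials are $\widehat\partial f$, $\partial f$ and $\partial^\infty f$. We write $N$ for the Mordukhovich normal cone and $\delta_\Omega$ for the indicator function of $\Omega$. The *non-Lipschitz set* of $f$ is
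$$\Sigma(f):=\{z\in\operatorname{dom}f\mid f\text{ is not Lipschitz continuous around }z\}.$$

Closed sets $C_1,\dots,C_m$ satisfy the MQC at a common point if $d(\cdot,\bigcap_iC_i)\le\gamma\sum_id(\cdot,C_i)$ near that point, for some $\gamma>0$.

**Definition 2.1** Let $\Omega\ni\bar z$ be closed. The pair $(f,\Omega)$ is *qualified* at $\bar z$ if $\operatorname{epi}f$ and $\Omega\times\mathbb R$ satisfy the MQC at $(\bar z,f(\bar z))$.

With $f$ the maximum of the active functions $\varphi_k$, this is hypothesis (i) of [1, Theorem 3.1] and hypothesis (ii) of [1, Theorem 4.1]. Put $C:=\operatorname{epi}f\cap(\Omega\times\mathbb R)$. Projection onto $\operatorname{epi}f$ shows that the pair is qualified if and only if, for some $\gamma$,
$$d((z,r),C)\le\gamma\,d(z,\Omega)\quad\text{for all }(z,r)\in\operatorname{epi}f\text{ near }(\bar z,f(\bar z)). \tag{2.1}$$
For a qualified pair, the intersection rule [1, Theorem 2.1] gives
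$$\partial(f+\delta_\Omega)(\bar z)\subset\partial f(\bar z)+N(\bar z;\Omega). \tag{2.2}$$

For $0<\alpha\le1$, $C^{1,\alpha}$ is the class of functions on $\mathbb R^n$ with locally $\alpha$-Hölder gradient. We put $C^{1,0}:=C^1$.

**Definition 2.2** A closed set $\Omega$ is *$\alpha$-regular* at $\bar z$ if near $\bar z$ it coincides with
$$\{z\mid g_i(z)\le0\ (i\in I),\ \ g_i(z)=0\ (i\in J)\}.$$
Here the finitely many $g_i\in C^{1,\alpha}$ vanish at $\bar z$ and satisfy the Mangasarian–Fromovitz condition: if $\sum_i\lambda_i\nabla g_i(\bar z)=0$ and $\lambda_i\ge0$ for $i\in I$, then $\lambda=0$.

The function $f$ is *$\alpha$-qualified* at $\bar z$ if $(f,\Omega)$ is qualified at $\bar z$ for every such $\Omega$.

We use three standard facts.

**(F1)** [16, Definition 8.3, Theorem 9.13] A point $z\in\operatorname{dom}f$ lies in $\Sigma(f)$ if and only if $\partial^\infty f(z)$ contains a unit vector $v$. For any such $v$ there are $z_j\to z$ and $z_j^*\in\widehat\partial f(z_j)$ with $f(z_j)\to f(z)$, $|z_j^*|\to\infty$ and $z_j^*/|z_j^*|\to v$.

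**(F2)** Every nonzero element of $N((z,r);\operatorname{epi}f)$ is a limit of vectors $\tau_j(z_j^*,-1)$, where $\tau_j>0$, $z_j^*\in\widehat\partial f(z_j)$, $z_j\to z$ and $\limsup f(z_j)\le r$. This follows from [16, Theorem 8.9], because a Fréchet normal to $\operatorname{epi}f$ at $(z',r')$ is also one at $(z',f(z'))$.

**(F3)** (Robinson's error bound; see [4, Theorem 2.87]) In Definition 2.2, put $\psi:=\sum_I\max\{g_i,0\}+\sum_J|g_i|$. Then $\kappa^{-1}\psi\le d(\cdot,\Omega)\le\kappa\psi$ near $\bar z$, for some $\kappa>0$.

We fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that is supported in the open ball $\mathbb B(0,1)$ and equals $1$ on $\mathbb B(0,1/2)$.

## 3 Qualified objectives

### 3.1 Closed constraint sets

The first proposition contains the well-known fact that Lipschitz data satisfy the MQC, together with a converse.

**Proposition 3.1**

(a) *Let $\varphi_k=f+f_k$ with $f_k$ locally Lipschitz, and let the values $\varphi_k(\bar z)$ be equal. Then the sets $\operatorname{epi}\varphi_k$ satisfy the MQC at $(\bar z,\varphi(\bar z))$. Moreover, $(\varphi,\Omega)$ is qualified at $\bar z$ if and only if $(f,\Omega)$ is.*

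(b) *Let $f$ be finite and continuous near $\bar z$. Then $(f,\Omega)$ is qualified at $\bar z$ for every closed $\Omega\ni\bar z$ if and only if $f$ is Lipschitz continuous around $\bar z$.*

**Proof** (a) Let $L$ be a common local Lipschitz constant of the $f_k$. For $(z,r)$ near the reference point, take nearest points $(z_k,r_k)\in\operatorname{epi}\varphi_k$, and let $t$ be the sum of the distances. Choose $l$ with $f(z_l)$ least. Then
$$\varphi_k(z_l)\le\varphi_k(z_k)+2Lt\le r+(1+2L)t\quad\text{for all }k,$$
so $d((z,r),\operatorname{epi}\varphi)\le(2+2L)t$. For the second claim, the locally bi-Lipschitz map $(z,r)\mapsto(z,r+\max_kf_k(z))$ sends $\operatorname{epi}f$ onto $\operatorname{epi}\varphi$ and preserves $\Omega\times\mathbb R$.

(b) The pair $(0,\Omega)$ is qualified, so sufficiency follows from the same change of variables. Conversely, suppose that $f$ is not Lipschitz around $\bar z=0$. For each $j$, every ball about $0$ contains points $a_j,b_j$ such that, with $t_j:=|b_j-a_j|$,
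$$f(b_j)-f(a_j)>jt_j,\qquad 0<jt_j\le|b_j|/4 .$$
Otherwise $f$ would be locally $j$-Lipschitz on a punctured ball, hence $j$-Lipschitz on the ball by continuity.

Choose these points with $|b_{j+1}|\le|b_j|/4$, and put $\Omega:=\{0,b_1,b_2,\dots\}$. The points of $\Omega$ other than $b_j$ are at distance at least $2jt_j$ from $a_j$. Hence $d((a_j,f(a_j)),C)\ge jt_j$, whereas $d(a_j,\Omega)\le t_j$. So (2.1) fails. $\square$

### 3.2 Smooth constraint sets

**Definition 3.1** Let $\bar z\ne z_j\to\bar z$, $f(z_j)\to f(\bar z)$, $z_j^*\in\widehat\partial f(z_j)$, $|z_j^*|\to\infty$ and $v_j:=z_j^*/|z_j^*|\to v$. The sequence $(z_j,z_j^*)$ is *$\alpha$-tangential* at $\bar z$ if
$$\langle v,z_j-\bar z\rangle=\begin{cases}o(|z_j-\bar z|),&\alpha=0,\\ O(|z_j-\bar z|^{1+\alpha}),&\alpha>0.\end{cases} \tag{3.1}$$
It is *$\alpha$-osculating* if, in addition, $|v_j-v|=O(|z_j-\bar z|^\alpha)$ and $|z_j^*|\,|z_j-\bar z|^\alpha\to\infty$.

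For $\alpha=0$ the two notions coincide.

**Proposition 3.2** *If there is an $\alpha$-tangential sequence at $\bar z$, then there is $g\in C^{1,\alpha}$ with $g(\bar z)=0$ and $\nabla g(\bar z)\neq0$ such that, for $\Omega:=\{g\le0\}$, the pair $(f,\Omega)$ is not qualified at $\bar z$. If the sequence is $\alpha$-osculating, $g$ can be chosen so that also*
$$\partial(f+\delta_\Omega)(\bar z)=\mathbb R^n .$$

**Proof** Take $\bar z=0$ and $\rho_j:=|z_j|/4$. Fix a sequence $(a_j)$ whose terms of even index are dense in $\mathbb R^n$. After passing to a subsequence of $(z_j,z_j^*)$, we may assume that $|z_{j+1}|\le|z_j|/4$ and, in the osculating case, that $|z_j^*|\rho_j^\alpha\ge j|a_j|$. The balls $\mathbb B(z_j,\rho_j)$ are then disjoint. Put
$$g(z):=-\langle v,z\rangle+\sum_j\chi\Big(\frac{z-z_j}{\rho_j}\Big)\big(c_j+\langle e_j,z-z_j\rangle\big).$$

We shall choose $c_j$ and $e_j$ so that $|c_j|/\rho_j+|e_j|$ tends to $0$ and is $O(\rho_j^\alpha)$. The series then converges in $C^1$. Its $j$th term has gradient $O(\rho_j^\alpha)$ and Hessian $O(\rho_j^{\alpha-1})$, and the supports are disjoint. Hence $g\in C^{1,\alpha}$, $g(0)=0$ and $\nabla g(0)=-v$.

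*Odd $j$.* Choose $0<t_j<\min\{\rho_j^2,\rho_j/(2j)\}$ so small that
$$f(z)\ge f(z_j)+\langle z_j^*,z-z_j\rangle-|z-z_j|\quad\text{when }|z-z_j|\le jt_j .$$
Put $e_j:=0$ and $c_j:=\langle v,z_j\rangle+t_j$. In $\mathbb B(z_j,\rho_j/2)$ the set $\Omega$ is given by $\langle v,z-z_j\rangle\ge t_j$, so $d(z_j,\Omega)=t_j$. If (2.1) held, then for large odd $j$ some $(z,r)\in C$ would lie within $\gamma t_j$ of $(z_j,f(z_j))$. This would give
$$\gamma t_j\ge r-f(z_j)\ge|z_j^*|\,(1-\gamma|v_j-v|)\,t_j-\gamma t_j ,$$
which is impossible because $|z_j^*|\to\infty$.

*Even $j$.* If the sequence is not osculating, put $c_j:=0$ and $e_j:=0$. If it is, put $c_j:=\langle v,z_j\rangle$ and $e_j:=v-v_j+a_j/|z_j^*|$. Near $z_j$ the set $\Omega$ is then the half-space $\langle a_j-z_j^*,z-z_j\rangle\le0$. Hence $a_j\in\widehat\partial(f+\delta_\Omega)(z_j)$. Since $f(z_j)\to f(0)$, every cluster point of these $a_j$ lies in $\partial(f+\delta_\Omega)(0)$. $\square$

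The next proposition is a partial converse.

**Proposition 3.3** *Suppose that there is no $\alpha$-tangential sequence at $\bar z$, and that for some $L$ one of the following holds for all $z$ near $\bar z$:*

(i) *$\alpha=0$ and $f(z)\ge f(\bar z)-L|z-\bar z|$;*

(ii) *$|f(z)-f(\bar z)|\le L|z-\bar z|^{1+\alpha}$.*

*Then $f$ is $\alpha$-qualified at $\bar z$.*

**Proof** Take $\bar z=0$ and $f(0)=0$. Suppose that (2.1) fails for an $\alpha$-regular set $\Omega$. Let $\psi$ be as in (F3), regarded also as a function of $(z,r)$. There are $q_j\in\operatorname{epi}f$ with $q_j\to0$ and $d(q_j,C)>2j\psi(q_j)$.

Ekeland's principle gives $q_j'=(z_j,r_j)\in\operatorname{epi}f$ that minimizes $\psi+j^{-1}\|\cdot-q_j'\|$ over $\operatorname{epi}f$ and satisfies $\psi(q_j')+j^{-1}\|q_j'-q_j\|\le\psi(q_j)$. Therefore $q_j'\to0$ and
$$d_j:=d(q_j',C)>j\psi(z_j). \tag{3.2}$$
In particular $z_j\notin\Omega$, so $z_j\ne0$ and $\psi(z_j)>0$ for large $j$.

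We claim that $d_j=O(|z_j|^{1+\alpha})$. In case (i), we have $(0,\max\{r_j,0\})\in C$ and $r_j\ge-L|z_j|$, so $d_j\le(1+L)|z_j|$. In case (ii), let $\pi_j$ be a point of $\Omega$ nearest to $z_j$. Then $|\pi_j|\le2|z_j|$ and $(\pi_j,r_j+|f(z_j)|+|f(\pi_j)|)\in C$. By (F3) and (3.2), $d_j\le\kappa d_j/j+O(|z_j|^{1+\alpha})$. This proves the claim, and (3.2) yields
$$\psi(z_j)=o(|z_j|^{1+\alpha}). \tag{3.3}$$

Fermat's rule and the sum rule for Lipschitz terms provide $(a_j,b_j)\in N(q_j';\operatorname{epi}f)$ and multipliers $\lambda^j$ such that
$$a_j+\sum_i\lambda_i^j\nabla g_i(z_j)\to0,\qquad b_j\to0 .$$
For $i\in I$ we have $\lambda_i^j\ge0$, with $\lambda_i^j=0$ if $g_i(z_j)<0$. Also $\max_i|\lambda_i^j|=1$, because $\psi(z_j)>0$. Along a subsequence, $\lambda^j\to\lambda\neq0$. Put $\ell:=\sum_i\lambda_ig_i$. By the Mangasarian–Fromovitz condition, $a_j\to a:=-\nabla\ell(0)\ne0$.

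If $\lambda_i\ne0$, then $|g_i(z_j)|\le\psi(z_j)$ for large $j$. So $\ell(z_j)=o(|z_j|^{1+\alpha})$ by (3.3), and Taylor's formula gives (3.1) with $v:=a/|a|$.

By (F2), there are $\tilde z_j$, $z_j^*\in\widehat\partial f(\tilde z_j)$ and $\tau_j>0$ with
$$|\tilde z_j-z_j|\le|z_j|^2,\qquad f(\tilde z_j)\le r_j+1/j,\qquad\tau_j(z_j^*,-1)\to(a,0).$$
Lower semicontinuity gives $f(\tilde z_j)\to0$. Thus $(\tilde z_j,z_j^*)$ is $\alpha$-tangential, a contradiction. $\square$

We can now identify the exact substitute for Lipschitz continuity when the constraints are of class $C^1$.

**Theorem 3.1** (Pointwise characterization) *The function $f$ is $0$-qualified at $\bar z$ if and only if there are $L,\varepsilon>0$ such that, whenever $0<|z-\bar z|<\varepsilon$:*

(a) *$f(z)\ge f(\bar z)-L|z-\bar z|$;*

(b) *if $|f(z)-f(\bar z)|<\varepsilon$ and $z^*\in\widehat\partial f(z)$, then*
$$|z^*|\le L\Big(1+\frac{|\langle z^*,z-\bar z\rangle|}{|z-\bar z|}\Big).$$

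**Proof** By compactness of the unit sphere, (b) holds for some $L,\varepsilon$ exactly when there is no $0$-tangential sequence. So Proposition 3.3 gives sufficiency, and Proposition 3.2 gives the necessity of (b).

For (a), apply (2.1) to the regular set $\Omega=\{\bar z\}$. If $z$ is near $\bar z$ and $f(z)<f(\bar z)$, then $(z,f(z))$ is near $(\bar z,f(\bar z))$ by lower semicontinuity. Hence $f(\bar z)-f(z)\le\gamma|z-\bar z|$. $\square$

**Example 3.1** The function $|z|^{1/2}$ is $0$-qualified everywhere. The function $|z_1|^{1/2}+|z_2|^{1/2}$ on $\mathbb R^2$ violates (b) at every point of the coordinate axes.

## 4 The size of the non-Lipschitz set

For $1\le p\le n$, let $\mathcal F_p$ be the class of proper l.s.c. functions on $\mathbb R^p\times\mathbb R^{n-p}$ that satisfy $f(x,y)\le f(x,y')+L|y-y'|$ for some $L$ and all $x,y,y'$. Thus $\mathcal F_n$ contains all proper l.s.c. functions. Put
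$$d(n,p,\alpha):=\min\Big\{1+p\alpha,\ \frac{1+(n+p-1)\alpha}{1+\alpha}\Big\}.$$
This number is less than $n$ unless $p=n$ and $\alpha=1$.

### 4.1 Upper estimates

**Theorem 4.1** *Let $f\in\mathcal F_p$ and $0\le\alpha\le1$. There is a set $E\subset\Sigma(f)$ with the following properties.*

(a) *$\dim_HE\le d(n,p,\alpha)$. If $\alpha=0$, then $E$ is covered by countably many Lipschitz curves.*

(b) *For each $\bar z\in\Sigma(f)\setminus E$ there is $g\in C^{1,\alpha}$ with $g(\bar z)=0$ and $\nabla g(\bar z)\neq0$ such that, for $\Omega=\{g\le0\}$, the pair $(f,\Omega)$ is not qualified at $\bar z$ and $\partial(f+\delta_\Omega)(\bar z)=\mathbb R^n$.*

**Proof** Let $E$ consist of the points of $\Sigma(f)$ at which there is no $\alpha$-osculating sequence. Then (b) is Proposition 3.2.

For each $z\in\Sigma(f)$ fix a unit vector $v(z)\in\partial^\infty f(z)$. The last $n-p$ components of the Fréchet subgradients are bounded, so $v(z)\in\mathbb R^p\times\{0\}$.

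We claim that each $z\in E$ admits $\varepsilon>0$ with the following property. No $z'\in\Sigma(f)$ with $0<|z'-z|<\varepsilon$ and $|f(z')-f(z)|<\varepsilon$ satisfies both
$$|v(z')-v(z)|\le\varepsilon|z'-z|^\alpha\quad\text{and}\quad|\langle v(z),z'-z\rangle|\le\varepsilon|z'-z|^{1+\alpha}. \tag{4.1}$$
Otherwise there is such a point $z_j'$ for each $\varepsilon=1/j$. Put $t_j:=|z_j'-z|$. By (F1) we can choose $z_j$ and $z_j^*\in\widehat\partial f(z_j)$ with
$$|z_j-z_j'|\le t_j^2,\quad|f(z_j)-f(z_j')|\le\frac1j,\quad|z_j^*|\ge\frac j{t_j},\quad\Big|\frac{z_j^*}{|z_j^*|}-v(z_j')\Big|\le t_j .$$
This sequence is $\alpha$-osculating at $z$, which contradicts $z\in E$.

The property persists when $\varepsilon$ decreases. Partition $E$ according to $\varepsilon$, to position and to the value of $f$. This writes $E$ as a countable union of bounded sets $S$, each with a number $\varepsilon\in(0,1)$ for which (4.1) fails for all distinct $z,z'\in S$. It suffices to treat one such set.

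Let $0<u\le1$. Partition the unit sphere of $\mathbb R^p\times\{0\}$ into $O(u^{-(p-1)\alpha})$ cells of diameter at most $\varepsilon u^\alpha/2$. Fix a cell and a vector $e$ in it, and let $S'$ be the set of $z\in S$ with $v(z)$ in that cell. If $z,z'\in S'$ and $|z'-z|\ge u$, the first inequality in (4.1) holds. The second therefore fails, and
$$|\langle e,z'-z\rangle|>\varepsilon|z'-z|^{1+\alpha}-\frac\varepsilon2u^\alpha|z'-z|\ge\frac\varepsilon2|z'-z|^{1+\alpha}. \tag{4.2}$$

If $\alpha=0$, one finite partition serves for all $u$. By (4.2), $z\in S'$ is then a Lipschitz function of $\langle e,z\rangle$, so $S'$ lies on a Lipschitz curve.

In general, cut $S'$ by hyperplanes orthogonal to $e$ into $O(u^{-1-\alpha})$ slices of thickness $\varepsilon u^{1+\alpha}/2$. By (4.2), each slice has diameter at most $u$. Thus $S$ is covered by $O(u^{-1-p\alpha})$ sets of diameter at most $u$. Each slice is in turn covered by $O(u^{-(n-1)\alpha})$ balls of radius $u^{1+\alpha}$. As $u\to0$, these two coverings give the two bounds in $d(n,p,\alpha)$. $\square$

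### 4.2 Sharpness

We first pass from sets to functions.

**Proposition 4.1** *Let $\Sigma\subset\mathbb R^n$ be compact, and let $P\subset\mathbb R^n\setminus\Sigma$ be a bounded countable set whose set of accumulation points is $\Sigma$. Let $v$ be a continuous map from $\Sigma\cup P$ to the unit sphere of $\mathbb R^p\times\{0\}$. Suppose that for every $z\in\Sigma$ the quantity*
$$\liminf_{P\ni q\to z}\frac{|\langle v(z),q-z\rangle|}{|q-z|^{1+\alpha}} \tag{4.3}$$
*is positive if $\alpha=0$, and infinite if $\alpha>0$. Then there is an everywhere differentiable, compactly supported $f\in\mathcal F_p$ with $\Sigma(f)=\Sigma$ that is $\alpha$-qualified at every point. Moreover, $\partial f(z)\subset\mathbb Rv(z)$ for $z\in\Sigma$.*

**Proof** Choose disjoint balls $\mathbb B(q,\rho_q)$, $q\in P$, with $\rho_q\le\min\{1,d(q,\Sigma)/2,d(q,\Sigma)^2\}$. Put
$$f(z):=\sum_{q\in P}\rho_q^2\,\chi\Big(\frac{z-q}{\rho_q}\Big)\sin\frac{\langle v(q),z-q\rangle}{\rho_q^3}.$$
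The sum is locally finite off $\Sigma$, and $|f|\le d(\cdot,\Sigma)^2$. So $f$ is smooth off $\Sigma$ and has zero derivative on $\Sigma$.

On $\mathbb B(q,\rho_q)$ the gradient lies within $\rho_q\|\nabla\chi\|_\infty$ of the line $\mathbb Rv(q)$, and outside these balls it vanishes. Hence $f\in\mathcal F_p$ with constant $\|\nabla\chi\|_\infty$, and $\partial f(z)\subset\mathbb Rv(z)$ on $\Sigma$. Since $\nabla f(q)=v(q)/\rho_q$, we have $\Sigma(f)=\Sigma$.

Suppose that $(z_j,z_j^*)$ is $\alpha$-tangential at $z\in\Sigma$. Then, for large $j$, $z_j\in\mathbb B(q_j,\rho_{q_j})$ with $q_j\to z$, and the limiting direction is $\pm v(z)$. As $|z_j-q_j|\le|q_j-z|^2$, relation (3.1) also holds with $q_j$ in place of $z_j$. This contradicts the assumption on (4.3). So Proposition 3.3(ii) applies on $\Sigma$, and Proposition 3.1 applies elsewhere. $\square$

To build suitable sets, write $z=(h,t)\in\mathbb R\times\mathbb R^{n-1}$. A *jet* $A=(h,t,s)$ is a point together with a slope $s\in\mathbb R^{n-1}$. For two jets put
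$$\Delta(A,A'):=h'-h-\langle s,t'-t\rangle .$$
This is the height of the second point above the hyperplane determined by the first jet.

**Proposition 4.2** *Let $0<\alpha\le1$ and $0<u^\alpha<w\le1/4$. Let $\mathcal D$ be a set of $m_1\ge3$ jets $D=(\eta,\xi,\sigma)$ with $|\eta|,|\xi|,|\sigma|\le1$ and $\sigma\in\mathbb R^{p-1}\times\{0\}$. Suppose that*
$$|\Delta(D,D')|\ge13\,\big(u|\sigma'-\sigma|+w|\xi'-\xi|+uw\big)\quad\text{for }D\ne D', \tag{4.4}$$
*and that any set of diameter at most $5u$ contains the components $\xi$ of at most $m_2$ of these jets. Then there are $\Sigma,P,v$ as in Proposition 4.1 with*
$$\dim_H\Sigma\ge\frac{\log(m_1-1)}{\log(1/u)}-\Big(\frac1{\log(1/u)}-\frac1{\log(1/(uw))}\Big)\log m_2 . \tag{4.5}$$

**Proof** The maps
$$T_D(h,t,s):=(\eta+u\langle\sigma,t\rangle+uwh,\ \xi+ut,\ \sigma+ws)$$
are contractions of $Q:=\{|h|,|t|,|s|\le2\}$ into itself. Direct expansion gives
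$$\Delta(T_DA,T_{D'}A')=\Delta(D,D')+u\langle\sigma'-\sigma,t'\rangle-w\langle s,\xi'-\xi\rangle+uw\,\Delta(A,A').$$
For $D=D'$ this equals $uw\,\Delta(A,A')$. For $D\ne D'$ its absolute value is at least $uw$, by (4.4) and because $|\Delta|\le12$ on $Q\times Q$.

An address $\omega\in\mathcal D^{\mathbb N}$ determines the jet $(z(\omega),s(\omega)):=\lim_jT_{\omega_1}\cdots T_{\omega_j}(0)$. If two addresses share exactly $j$ initial digits, their jets satisfy $(uw)^{j+1}\le|\Delta|\le12(uw)^j$ and $|t'-t|\le4u^j$. Consequently
$$\tfrac13(uw)^{j+1}\le|z'-z|\le24u^j . \tag{4.6}$$
So $\omega\mapsto z(\omega)$ is a homeomorphism onto its image, and $v:=(1,-s)/|(1,-s)|$ is continuous there. For a constant $c>0$ independent of $j$,
$$\frac{|\langle v(z),z'-z\rangle|}{|z'-z|^{1+\alpha}}\ge c\,\Big(\frac w{u^\alpha}\Big)^j .$$
The right side tends to infinity as $z'\to z$.

Fix $D_0\in\mathcal D$. Let $\Sigma$ consist of the points whose addresses omit $D_0$. Let $P$ consist of the points whose address is a finite word omitting $D_0$, followed by $D_0D_0\cdots$. These data satisfy the hypotheses of Proposition 4.1.

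Give $\Sigma$ the measure under which the $m_1-1$ remaining digits are independent and equally likely. Let $U\subset\Sigma$ have small diameter $r>0$. Let $l$ and $j$ be the largest integers with $(uw)^l/3>r$ and $u^j\ge r$, so that $l\le j$.

By (4.6), all addresses of points of $U$ share their first $l$ digits. If two of them share $i-1$ digits and $i\le j$, the components $\xi$ of their $i$th digits differ by at most $r/u^{i-1}+4u\le5u$. So at most $m_2^{j-l}$ initial words of length $j$ occur, and $U$ has outer measure at most $m_2^{j-l}(m_1-1)^{-j}$.

This quantity is $O(r^\beta)$, where $\beta$ is the right side of (4.5). The mass distribution principle [6, Chapter 4] gives $\dim_H\Sigma\ge\beta$. $\square$

**Theorem 4.2** *Let $1\le p\le n$ and $0\le\alpha\le1$. There is an everywhere differentiable $f\in\mathcal F_p$ that is $\alpha$-qualified at every point, has each $\partial f(z)$ contained in a line, and satisfies*
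$$\dim_H\Sigma(f)\ge\max\{d(n,1,\alpha),\ 1+(p-2)\alpha\}.$$
*For $\alpha=0$, the set $\Sigma(f)$ can be taken to have positive length.*

**Proof** For $\alpha=0$, apply Proposition 4.1 to a Cantor set of positive length on the first axis. Take for $P$ the midpoints of its bounded gaps, and for $v$ the first unit vector.

Let $\alpha>0$, put $w:=2u^\alpha$, and let $u\to0$. If $m_1\ge cu^{-a}$ and $m_2=O(u^{-b})$, the right side of (4.5) is at least
$$a-\frac{b\alpha}{1+\alpha}-o(1). \tag{4.7}$$
We use two sets of digits.

*First set.* Let $m_1:=\lfloor1/(26uw)\rfloor$ and $D_i:=(26iuw,\xi_i,0)$ for $1\le i\le m_1$. Here $\xi_i$ moves back and forth, in steps of length $u$, along a path that visits each point of the grid $u\mathbb Z^{n-1}\cap[0,1/n]^{n-1}$ once. Since $|\xi_i-\xi_{i'}|\le u|i-i'|$, condition (4.4) holds.

Each grid point is visited $O(1+m_1u^{n-1})$ times. So we may take $a=1+\alpha$ and $b=\max\{0,2+\alpha-n\}$. Then (4.7) tends to
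$$\min\Big\{1+\alpha,\ \frac{1+n\alpha}{1+\alpha}\Big\}=d(n,1,\alpha).$$
This suffices when $p\le3$.

*Second set, for $p\ge4$.* Let $e$ be the first unit vector of $\mathbb R^{n-1}$. For $\zeta\in50w\,\mathbb Z^{p-1}\times\{0\}$ with $|\zeta|\le1/4$, and for integers $0\le i\le w/u$, put
$$\eta:=|\zeta|^2+2iu\langle\zeta,e\rangle+26iuw,\qquad\xi:=\zeta+iue,\qquad\sigma:=2\zeta .$$
These have norm at most $1$ for small $u$, and
$$\Delta(D,D')=|\zeta'-\zeta|^2+2i'u\langle\zeta'-\zeta,e\rangle+26(i'-i)uw .$$
If $\zeta=\zeta'$, then (4.4) is immediate. Otherwise $\theta:=|\zeta'-\zeta|\ge50w$, and
$$|\Delta(D,D')|\ge\theta^2-2w\theta-26w^2\ge39w\theta+26w^2 ,$$
which is at least the right side of (4.4). The points $\xi$ are $u$-separated, so $b=0$. Also $m_1\ge cw^{2-p}/u$, so $a=1+(p-2)\alpha$.

Propositions 4.1 and 4.2 now give compactly supported functions whose non-Lipschitz sets have dimensions at least the claimed value minus $o(1)$. They belong to $\mathcal F_p$ with a common constant. Translate a sequence of them so that their supports are at mutual distance at least $1$, and take the sum. $\square$

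Let $\mathfrak D(n,p,\alpha)$ be the supremum of $\dim_H\Sigma(f)$ over those $f\in\mathcal F_p$ that are $\alpha$-qualified at every point of $\operatorname{dom}f$. For such $f$, Theorem 4.1(b) forces $\Sigma(f)=E$. The two theorems therefore combine as follows.

**Corollary 4.1** *For all $n\ge2$, $1\le p\le n$ and $0\le\alpha\le1$,*
$$\mathfrak D(n,p,0)=1,\qquad\mathfrak D(n,1,\alpha)=\begin{cases}\dfrac{1+2\alpha}{1+\alpha},&n=2,\\[2mm]1+\alpha,&n\ge3,\end{cases}$$
*and these suprema are attained. In general,*
$$1+(p-2)\alpha\le\mathfrak D(n,p,\alpha)\le d(n,p,\alpha)\le1+p\alpha .$$

### 4.3 Applications to parametric minimax programming problems

Consider $(P_x)$ with $x\in\mathbb R^p$ and $y\in\mathbb R^{n-p}$.

**Corollary 4.2**

(a) *Let $\varphi_1,\dots,\varphi_m\in\mathcal F_p$ be finite and continuous. Suppose that the MQC in hypothesis (ii) of [1, Theorem 4.1] holds at every point, for every $G$ whose graph is $\alpha$-regular there. Then $\varphi$ is locally Lipschitz outside a closed set of dimension at most $d(n,p,\alpha)$.*

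(b) *Let $f$ be as in Theorem 4.2, and let $\varphi_k=f+f_k$ with $f_k$ locally Lipschitz. Then hypotheses (ii) and (iii) of [1, Theorem 4.1] hold wherever $\operatorname{gph}G$ is $\alpha$-regular, although no $\varphi_k$ is Lipschitz around any point of $\Sigma(f)$.*

**Proof** By continuity, $\varphi$ agrees near each point with the maximum of the functions active there. So (a) follows from Corollary 4.1. Part (b) follows from Proposition 3.1(a) and the continuity of the $\varphi_k$. $\square$

The same statements hold for the hypotheses of the optimality condition [1, Theorem 3.1], on taking $\mathbb R^n$ as the decision space and $p=n$.

**Remark 4.1** Theorem 4.1(b) also limits the conclusion of [1, Theorem 4.1]. The function $f+\delta_\Omega$ is the optimal value function of $(P_x)$ with $x\in\mathbb R^n$, $\varphi(x,y)=f(x)$ and $\operatorname{gph}G=\Omega\times\mathbb R$. The solution map of this problem is constant on $\operatorname{dom}\mu$. At each $\bar z\in\Sigma(f)\setminus E$, a suitable $\alpha$-regular $\Omega$ gives $\partial\mu(\bar z)=\mathbb R^n$, so no informative upper estimate exists.

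For $p=1$ or $\alpha=0$, the dimension bound on $E$ is optimal for this conclusion too. Indeed, for the function of Theorem 4.2 and one regular $C^{1,\alpha}$ inequality, (2.2) places $\partial\mu(\bar z)$ in the sum of a line and a ray.

## 5 Concluding remarks

We have compared the two hypotheses of [1] as conditions on the objective alone, in finite dimensions. For continuous objectives and arbitrary closed constraints they are equivalent. For regular $C^1$ constraints, the MQC permits non-Lipschitz points only along countably many curves, and this is sharp. For regular $C^{1,\alpha}$ constraints, the largest possible dimension is determined when the objective is Lipschitz in all variables but one. These results concern whole classes of constraints. For one fixed constraint the MQC can hold for much more singular objectives.

When $p\ge2$ and $\alpha>0$, our bounds on $\mathfrak D(n,p,\alpha)$ differ by at most $2\alpha$, and we have not found the exact value. In particular, we do not know whether a function that is $1$-qualified everywhere can be non-Lipschitz on a set of positive Lebesgue measure.
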